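# A quadratic low-degree threshold for nonparametric binary matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d\times d$ binary matrix with the signs of a rank-$r$ matrix can be completed, to any fixed accuracy, from $O(dr)$ uniformly sampled entries by a nonconvex search. We show that low-degree polynomial estimators need order $dr^2$ entries, even when the labels are noiseless and the estimate may have any rank.

Precisely, fix $r$, flip each label with probability $(1-h)/2$, fix the expected number of observations per row, and let $d\to\infty$. Below $r^2/(4h^2)$ observations per row, there is a distribution of rank-$r$ factors under which no polynomial of degree at most $d^{1/17}$ asymptotically beats the zero matrix in squared error. Above $r^2/h^2$, degree $O(\log d)$ beats it under every distribution of i.i.d. factors. At the same order of sample size, a convex large-margin estimator predicts the unobserved entries better than chance for every rank-$r$ sign pattern. The lower bound also allows $r$ to grow as a small power of $d$. It is evidence, not proof, of hardness for all polynomial-time algorithms.

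**Assumption 1** (Low-rank Bayes rule)**.** The matrix $\boldsymbol Y=[\![y_{ij}]\!]\in\{-1,1\}^{d\times d}$ has independent entries with means $\boldsymbol\mu=[\![\mu_{ij}]\!]$, subject to two conditions.

1. [Label strength] $|\mu_{ij}|\ge h$ for all $(i,j)$, where $h\in(0,1]$. The noiseless case is $h=1$.
2. [Sign rank] The Bayes rule $\boldsymbol B=\operatorname{sign}\boldsymbol\mu$ has sign rank at most $r$. That is, $\boldsymbol B=\operatorname{sign}\Theta$ for some $\Theta$ of rank at most $r$ with no zero entry.

Our hard instances come from the following representation.

**Proposition 1** (Two table look-ups at the cost of one)**.** *Let $a,b\in\{0,\dots,q-1\}$, and let $x,w\colon\{0,\dots,q-1\}\to\{-1,1\}$. There are vectors $\boldsymbol u(a,x)$ and $\boldsymbol v(b,w)$ in $\mathbb R^{2q-1}$, each depending only on its displayed arguments, such that*

$$\operatorname{sign}\langle \boldsymbol u(a,x),\boldsymbol v(b,w)\rangle=x(b)\,w(a).$$

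*Proof.* Extend $x$ and $w$ by zero to all integers. For $k=0,\dots,2q-2$, set

$$u_k=3^{2ka-k^2}x(k-a),\qquad v_k=3^{2kb}w(k-b).$$

Completing the square gives

$$\langle \boldsymbol u,\boldsymbol v\rangle=3^{(a+b)^2}\sum_{k}3^{-(k-a-b)^2}x(k-a)\,w(k-b).$$

The summand with $k=a+b$ equals $x(b)w(a)$. The other summands have total absolute value at most $2\sum_{m\ge1}3^{-m^2}<1$. $\square$

## 1 Problem

Each entry of $\boldsymbol Y$ is revealed independently with probability $p\in(0,1)$. Write $\Omega$ for the revealed set and $n=pd^2$ for its expected size. The data are

$$\boldsymbol Z=[\![z_{ij}]\!],\qquad z_{ij}=\omega_{ij}y_{ij},\qquad \omega_{ij}=\mathbb 1\{(i,j)\in\Omega\}.$$

Wang [2020] proposed to predict the missing labels by low-rank classification, without a model for the success probabilities. The generalization term in that note is small once $n$ is large compared with $dr$. The estimator, however, solves a nonconvex problem.

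Can a tractable estimator work with $dr$ entries under Assumption 1 alone? If not, what is the right power of $r$?

## 2 Earlier solution

**Statistical guarantees.** Srebro, Alon and Jaakkola [2004] obtained generalization bounds by counting low-rank sign patterns. Lee and Wang [2021] and Lee, Li, Zhang and Wang [2021] developed Wang's proposal into the sign series method, with sample size $\tilde O(dr)$. These guarantees require a global optimizer.

**Tractable estimators.** Convex programs work with $\tilde O(dr)$ entries when the link is known and smooth and the latent entries are bounded [Davenport et al., 2014; Cai and Zhou, 2013]. Ganti, Balzano and Willett [2015] allow an unknown Lipschitz link. Their assumptions do not cover arbitrary noiseless sign patterns of rank $r$.

**Hardness.** Hardt et al. [2014] prove conditional hardness of real-valued completion when the observed set is adversarial and the output must have low rank. For random observations, a standard form of evidence is a lower bound against low-degree polynomials [Hopkins and Steurer, 2017; Schramm and Wein, 2022]. Such bounds are known for graphon estimation [Luo and Gao, 2024] and for block models below the Kesten–Stigum threshold [Sohn and Wein, 2025; Chin et al., 2025].

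The usual examples do not settle our question. The Kesten–Stigum threshold is $n=d/(h\lambda)^2$, where $\lambda$ is the top singular value of the centered kernel that generates $\boldsymbol B$. A centered sign kernel with $r$ blocks has $\lambda\ge r^{-1/2}$, because its squared singular values sum to one. Its threshold is therefore at most $dr/h^2$. The model with $r$ assortative communities has a threshold quadratic in $r$, but there a constant prediction already matches the Bayes rule on all but a $1/r$ fraction of the entries.

We know of no earlier computational lower bound superlinear in $r$ for predicting noiseless, uniformly sampled matrices of sign rank $r$.

## 3 New proposal

We construct a hard distribution and two estimators that match it.

1. **Factor models.** Draw row factors $\boldsymbol u_i$ and column factors $\boldsymbol v_j$ independently from two distributions on $\mathbb R^r$, with $\langle\boldsymbol u_i,\boldsymbol v_j\rangle\ne0$ almost surely. Set $B_{ij}=\operatorname{sign}\langle\boldsymbol u_i,\boldsymbol v_j\rangle$ and $\boldsymbol\mu=h\boldsymbol B$. Assumption 1 holds conditionally on the factors.

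2. **The pointer model.** Let $q=\lceil r/2\rceil$. Row $i$ draws a pointer $a_i\in\{0,\dots,q-1\}$ and a table $x_i\in\{-1,1\}^q$. Column $j$ likewise draws $b_j$ and $w_j$. All draws are independent and uniform. Set
$$B_{ij}=x_i(b_j)\,w_j(a_i),\qquad \boldsymbol\mu=h\boldsymbol B.\tag{1}$$
This is a factor model by Proposition 1, since $2q-1\le r$.

3. **Its spectrum.** Each row carries only $q+\log_2q$ bits. On the other hand,
$$B_{ij}=\sum_{a,b}\big[\mathbb 1\{a_i=a\}\,x_i(b)\big]\big[\mathbb 1\{b_j=b\}\,w_j(a)\big].\tag{2}$$
On each side, the bracketed functions are orthogonal with norm $q^{-1/2}$. The kernel thus has $q^2$ nonzero singular values, all equal to $1/q$.

4. **Large-margin estimators.** For a compact set $\mathcal F\subset[-1,1]^{d\times d}$, define
$$\hat\Theta_{\mathcal F}\in\arg\min_{\Theta\in\mathcal F}\sum_{(i,j)\in\Omega}[1-y_{ij}\theta_{ij}]_+ .\tag{3}$$
Predict $\hat y_{ij}=\operatorname{sign}(\hat\theta_{ij}-\pi)$, with an independent threshold $\pi\sim\mathrm{Unif}[-1,1]$. We use the classes
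$$\mathcal S(r)=\{\text{sign matrices of sign rank at most }r\},$$
$$\mathcal C(R)=\{\Theta\colon\|\Theta\|_{\max}\le R,\ \|\Theta\|_\infty\le1\}.$$
Here $\|\Theta\|_{\max}$ is the minimum of $\max_i\|\boldsymbol u_i\|_2\max_j\|\boldsymbol v_j\|_2$ over all factorizations $\theta_{ij}=\langle\boldsymbol u_i,\boldsymbol v_j\rangle$. Over $\mathcal C(R)$, problem (3) is a semidefinite program.

5. **Path estimator.** Regard entries as edges between rows and columns. For odd $\ell$, set
$$f_{ij}=\sum_{P}\prod_{e\in P}\frac{z_e}{ph},\tag{4}$$
where $P$ ranges over self-avoiding paths with $\ell$ edges from row $i$ to column $j$.

The product in (1) is a two-sided index function, and it also appears in the block construction of Diţă [2004]. Quadratic exponents that single out terms, as in Proposition 1, are familiar from the degenerations of Strassen [1987]. The estimator (4) and its second-moment analysis follow Hopkins and Steurer [2017].

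## 4 Numerical illustration

Take $q=2$. Proposition 1 produces the following entries of a matrix of rank at most three.

| | $b=0$ | $b=1$ |
|---|---|---|
| $a=0$ | $x(0)w(0)+\tfrac13x(1)w(1)$ | $3\,x(1)w(0)$ |
| $a=1$ | $3\,x(0)w(1)$ | $27\,x(0)w(0)+81\,x(1)w(1)$ |

In each cell the dominant term has the sign of $x(b)w(a)$.

For $r=199$ we have $q=100$. A row is then described by $107$ bits. In the noiseless case, Theorem 5.1 shows that low-degree estimators still gain nothing from $9{,}900$ observations per row as $d\to\infty$.

## 5 Theory

**Definition 1** (Errors and degree)**.** For an estimate $\hat\Theta$ and predicted labels $\hat{\boldsymbol Y}$, let

$$\mathrm{MSE}(\hat\Theta)=\frac{\mathbb E\|\hat\Theta-\boldsymbol B\|_F^2}{d^2},\qquad \mathrm{MCE}(\hat{\boldsymbol Y})=\frac{\mathbb E\sum_{(i,j)\notin\Omega}\mathbb 1\{\hat y_{ij}\ne y_{ij}\}}{(1-p)d^2}.$$

In a factor model, the expectations include the factors. The zero matrix has MSE $1$, and coin flipping has MCE $1/2$. An estimator has *degree at most $D$* if each of its entries is a polynomial of degree at most $D$ in $\boldsymbol Z$. Its coefficients may depend on the factor distributions and on $(d,r,h,p)$.

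**Theorem 5.1** (Quadratic lower bound)**.** *Consider the pointer model with any $r\ge1$ and $h\in(0,1]$. If*

$$n\le(1-p)\,\frac{dr^2}{4h^2},$$

*then every estimator $\hat\Theta$ of degree at most $D$ satisfies*

$$\mathrm{MSE}(\hat\Theta)\ \ge\ 1-\frac{2^{34}\,r^{12}D^{16}}{d}.$$

The next result shows that no factor model has a threshold of larger order.

**Theorem 5.2** (Matching upper bound)**.** *Consider any factor model in $\mathbb R^r$. Let $\varepsilon\in(0,1]$, and let $\ell$ be the smallest positive odd integer with $(1+\varepsilon)^\ell\ge d$. If $d\ge4\ell^3r^4$ and*

$$n\ge(1+\varepsilon)\,\frac{dr^2}{h^2},$$

*then a deterministic multiple of the degree-$\ell$ estimator (4) has $\mathrm{MSE}\le1-\varepsilon^2/(18r^6)$.*

For comparison, we record what the large-margin estimators achieve. Part (a) is the known statistical benchmark. Part (b) combines Forster's theorem, in the max-norm form of Linial et al. [2007], with the complexity bound of Srebro and Shraibman [2005].

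**Theorem 5.3** (Large-margin estimators)**.** *Suppose that Assumption 1 holds and $p\le1/2$.*

*(a) The nonconvex estimator satisfies $\mathrm{MSE}(\hat\Theta_{\mathcal S(r)})\le C\sqrt{dr/(h^2n)}$ for a universal constant $C$.*

*(b) The labels predicted from the convex estimator $\hat\Theta_{\mathcal C(1)}$ satisfy*

$$\mathrm{MCE}(\hat{\boldsymbol Y})\le\frac12-\frac h{2r}+6\sqrt{\frac dn}.$$

*In particular, $\mathrm{MCE}\le\frac12-\frac h{4r}$ when $n\ge576\,dr^2/h^2$.*

*(c) In the pointer model, $\mathrm{MSE}(\hat\Theta_{\mathcal C(q)})\le12\sqrt{dr^2/(h^2n)}$.*

**Corollary 1** (The threshold, up to a factor of four)**.** *Fix $r$, $h$ and $n/d$, and let $d\to\infty$.*

1. *If $n/d<r^2/(4h^2)$, every estimator of degree at most $d^{1/17}$ has $\mathrm{MSE}\ge1-o(1)$ in the pointer model.*
2. *If $n/d>r^2/h^2$, every factor model in $\mathbb R^r$ admits an estimator of degree $O(\log d)$ whose MSE is at most a constant smaller than $1$.*

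**Corollary 2** (A polynomial gap without noise)**.** *Consider the pointer model with $h=1$ and $r=\lfloor d^{1/20}\rfloor$. Suppose that $n/(dr)\to\infty$ and $n\le dr^2/8$. Then $\mathrm{MSE}(\hat\Theta_{\mathcal S(r)})\to0$, while every estimator of degree at most $d^{1/50}$ has $\mathrm{MSE}\ge1-o(1)$.*

Both corollaries follow by substitution into the theorems.

**Remark 1** (Classification versus probability estimation)**.** By (2), the mean matrix of the pointer model has ordinary rank at most $q^2$. Treating the problem as classification reduces the sample size from order $dq^2$ to order $dq$. Theorem 5.1 says that low-degree estimators obtain none of this saving. Theorem 5.3(c) shows that convex optimization becomes accurate at the order where the lower bound stops.

**Remark 2** (Success probabilities)**.** Suppose that $p\le1/2$ and $d\ge2^{35}r^{12}D^{16}$. Apply Theorem 5.1 with $h^2=\frac18\min\{1,r^2d/n\}$. Every degree-$D$ estimator of the probability matrix $(1+\boldsymbol\mu)/2$ then has entrywise mean squared error at least $\frac1{64}\min\{1,r^2d/n\}$. This matrix takes only two values, and all its level sets have sign rank at most $r$. The lower bound therefore applies within the sign series model.

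**Remark 3** (What is not proved)**.** Theorem 5.1 is unconditional, but it concerns polynomials and squared error. Low-degree bounds do not imply hardness for all efficient algorithms, and the heuristic connecting the two has known exceptions [Buhai et al., 2025]. Our bound is informative only when $r$ and $D$ are at most small powers of $d$. For general sign patterns, Theorems 5.2 and 5.3(b) give a nontrivial advantage rather than vanishing error. We do not show that $O(dr^2)$ entries permit accurate and efficient completion of every such pattern.

## 6 Proofs

For a set $F$ of entries, write $y_F=(y_e)_{e\in F}$ and $y^F=\prod_{e\in F}y_e$. Define $B^F$ and $\omega^F$ in the same way.

### Proof of Theorem 5.1

By symmetry, it suffices to consider the estimation of $B_{11}$. We call row $1$ and column $1$ the *roots*. Like Sohn and Wein [2025], we construct a dual certificate. Ours is the Möbius transform of the posterior mean, and it needs no label noise.

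**Step 1: the certificate.** For sets $E,F$ of entries, define

$$g(F)=\mathbb E[B_{11}\mid y_F],\qquad \gamma_E=\sum_{F\subseteq E}(-1)^{|E\setminus F|}g(F).$$

These are functions of the complete matrix $\boldsymbol Y$, and Möbius inversion gives $\sum_{F\subseteq E}\gamma_F=g(E)$. Set

$$G=\sum_{|F|\le D}\gamma_F\prod_{e\in F}\frac{\omega_e-p}{1-p}.$$

Every monomial of degree at most $D$ in $\boldsymbol Z$ has the form $\omega^E\varphi(y_E)$ with $|E|\le D$. The expectation of $\omega^E\prod_{e\in F}\frac{\omega_e-p}{1-p}$ is $p^{|E|}$ if $F\subseteq E$, and zero otherwise. Since $\Omega$ is independent of $(\boldsymbol B,\boldsymbol Y)$,

$$\mathbb E[G\,\omega^E\varphi(y_E)]=p^{|E|}\,\mathbb E[g(E)\varphi(y_E)]=\mathbb E[B_{11}\,\omega^E\varphi(y_E)].$$

Thus every polynomial $f$ of degree at most $D$ satisfies

$$\mathbb E(f-B_{11})^2=1+\mathbb Ef^2-2\,\mathbb E[fG]\ \ge\ 1-\mathbb EG^2.\tag{5}$$

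The summands of $G$ are orthogonal, so

$$\mathbb EG^2=\sum_{|E|\le D}\Big(\frac p{1-p}\Big)^{|E|}\mathbb E\gamma_E^2.\tag{6}$$

**Step 2: the sets that contribute.** Let $E^+$ be the bipartite multigraph formed by $E$ and one additional edge between the roots. We claim that $\gamma_E=0$ unless $E^+$ is connected with minimum degree at least two.

Negating the table of a vertex preserves the law of the model and flips every entry at that vertex. There are three cases.

- A root meets no edge of $E$. Negating its table flips $B_{11}$ and fixes $y_E$. Hence $g(F)=0$ for all $F\subseteq E$.
- A non-root vertex meets exactly one edge $e\in E$. Then $y_e$ is a uniform sign independent of $(B_{11},y_{E\setminus\{e\}})$.
- An edge $e$ lies in a component of $E^+$ without the roots. The labels of that component are jointly independent of $B_{11}$ and the remaining labels in $E$.

In the last two cases, $g(F\cup\{e\})=g(F)$ for all $F\subseteq E\setminus\{e\}$. The terms of $\gamma_E$ cancel in pairs, which proves the claim.

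Now fix $E$ such that $E^+$ is connected with minimum degree at least two. Let $\ell=|E|\le D$, let $v$ be the number of non-root vertices, and put $s=\ell-v$. In $E^+$,

$$\sum_{\text{vertices}}(\deg-2)=2(\ell+1)-2(v+2)=2s-2.$$

Hence $1\le s\le D$. Mark the two roots and all vertices of degree at least three. The number $t$ of marked vertices is at most $2s$.

Every unmarked vertex has degree two. By connectedness, $E$ splits into paths with marked endpoints and unmarked interiors. We call these paths *ears*; the two endpoints of an ear may coincide. Each ear has one more edge than it has interior vertices. The number of ears is therefore

$$k=\ell-(v+2-t)\le3s,\qquad\text{and also}\qquad k\le D.$$

**Step 3: the likelihood of an ear.** Let $\sigma$ collect the pointers and tables of the marked vertices. Then $B_{11}$ is a function of $\sigma$, and the labels on different ears are independent given $\sigma$.

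Consider an ear $P$. Any nonempty proper subset $F\subset P$ meets some interior vertex exactly once. Negating the table of that vertex shows that $\mathbb E[B^F\mid\sigma]=0$. Expanding $\prod_{e\in P}(1+hy_eB_e)/2$ now gives

$$\mathbb P(y_P\mid\sigma)=2^{-|P|}(1+\phi_P),\qquad \phi_P=h^{|P|}\,y^P\,\mathbb E[B^P\mid\sigma].\tag{7}$$

We claim that

$$|\phi_P|\le\tau_P:=q^2(h/q)^{|P|}.\tag{8}$$

This is immediate if $|P|\le2$. Otherwise, fix all pointers and average over the interior tables. An interior row $i$ between columns $j,j'$ contributes

$$\mathbb E[x_i(b_j)x_i(b_{j'})]=\mathbb 1\{b_j=b_{j'}\}.$$

An interior column similarly forces its two neighbors to have equal pointers. Number the vertices along the ear $0,\dots,|P|$. The average vanishes unless each of the vertices $2,\dots,|P|-1$ has the same pointer as the vertex two steps earlier. Given $\sigma$, this event has probability $q^{-(|P|-2)}$, which proves (8).

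By (7), the labels on a proper subset of an ear are uniform given $\sigma$. So $g(F)$ depends only on the collection $J$ of ears fully contained in $F$. Fix a value of $y_E$ that has positive probability. Bayes' formula gives

$$g(F)=g_J:=\frac{\mathbb E_\sigma\big[B_{11}\prod_{P\in J}(1+\phi_P)\big]}{\mathbb E_\sigma\big[\prod_{P\in J}(1+\phi_P)\big]},$$

where $\mathbb E_\sigma$ is the prior expectation and the denominator is positive. Since $\sum_{F\subsetneq P}(-1)^{|P\setminus F|}=-1$, we obtain

$$\gamma_E=\sum_J(-1)^{k-|J|}g_J.\tag{9}$$

**Step 4: cancellation in (9).** Call an ear *weak* if $\tau_P\le1/(8k)$, and *strong* otherwise. Fix a collection $J_0$ of strong ears. Let $\nu$ be the posterior law of $\sigma$ given the labels on $J_0$. For complex variables $\zeta=(\zeta_P)$ indexed by the weak ears, define

$$\Phi(\zeta)=\frac{\mathbb E_\nu\big[B_{11}\prod_{P\text{ weak}}(1+\zeta_P\phi_P)\big]}{\mathbb E_\nu\big[\prod_{P\text{ weak}}(1+\zeta_P\phi_P)\big]}.$$

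The values of $\Phi$ at the $0$–$1$ vectors are exactly the terms $g_J$ whose strong part is $J_0$.

Let $\rho_P=1/(4k\tau_P)\ge2$. On the polydisc $|\zeta_P|\le\rho_P$, the product inside each expectation differs from $1$ by at most $e^{1/4}-1<1/3$. Thus $\Phi$ is holomorphic there and $|\Phi|\le2$. By Cauchy's estimate, the Taylor coefficient of $\prod_P\zeta_P^{\beta_P}$ has modulus at most $2\prod_P\rho_P^{-\beta_P}$.

The alternating sum over the $0$–$1$ vectors retains only the coefficients with every $\beta_P\ge1$. Its modulus is at most

$$2\prod_{P\text{ weak}}\frac1{\rho_P-1}\le2\prod_{P\text{ weak}}8k\tau_P.$$

Summing over $J_0$ costs a factor $2<16k\tau_P$ for each strong ear. With (8), we conclude that

$$|\gamma_E|\le2\prod_P16k\tau_P\le2\,(16Dq^2)^{3s}(h/q)^\ell.\tag{10}$$

**Step 5: counting.** We count the sets $E$ of Step 2 with given $(\ell,s)$. Number the marked vertices, starting with the roots. Describe the ears by a list of $3s$ slots. Each slot is empty or records two endpoints and a length, so it has at most $1+(2s)^2\ell\le5D^3$ possible values.

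The list determines $E^+$ up to the names of its non-root vertices. By connectedness, it also determines which vertices are rows and which are columns. There are at most $d^{\ell-s}$ ways to name the non-root vertices. The number of sets is thus at most $(5D^3)^{3s}d^{\ell-s}$.

Insert this count and (10) into (6). Since $5^3\cdot16^6<2^{31}$,

$$\mathbb EG^2\le4\sum_{\ell=1}^D\Big(\frac{pdh^2}{(1-p)q^2}\Big)^{\ell}\sum_{s\ge1}\delta^s,\qquad\delta=\frac{2^{31}D^{15}q^{12}}d.$$

We have $pd=n/d$ and $q\ge r/2$, so the hypothesis makes the ratio in parentheses at most one. If $\delta\le1/2$, then

$$\mathbb EG^2\le8D\delta\le\frac{2^{34}r^{12}D^{16}}d,$$

and (5) gives the theorem. If $\delta>1/2$, the asserted lower bound is negative and holds trivially. $\square$

### Proof of Theorem 5.2

The upper bounds use the following published result.

**Lemma 1** (Forster [2002])**.** *Let $\boldsymbol B\in\{-1,1\}^{d\times d}$ have sign rank $r'$. There are unit vectors $\bar{\boldsymbol u}_i,\bar{\boldsymbol v}_j\in\mathbb R^{r'}$ such that $B_{ij}\langle\bar{\boldsymbol u}_i,\bar{\boldsymbol v}_j\rangle>0$ and $\sum_i\bar{\boldsymbol u}_i\bar{\boldsymbol u}_i^T=(d/r')\boldsymbol I$. Moreover, the spectral norm of $\boldsymbol B$ is at least $d/r'$.*

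Let $T$ be the integral operator with kernel $\operatorname{sign}\langle\boldsymbol u,\boldsymbol v\rangle$ between the $L^2$ spaces of the two factor distributions. Its singular values $\lambda=\lambda_1\ge\lambda_2\ge\cdots$ satisfy $\sum_i\lambda_i^2=1$.

Let $\boldsymbol B_N$ be an $N\times N$ sample from this kernel. For each fixed $m\ge2$, Lemma 1 gives

$$\lambda^{2m-2}\ge\sum_i\lambda_i^{2m}=\lim_{N\to\infty}N^{-2m}\,\mathbb E\operatorname{tr}\big[(\boldsymbol B_N\boldsymbol B_N^T)^m\big]\ge r^{-2m}.$$

Letting $m\to\infty$ yields $\lambda\ge1/r$. Consequently $\kappa:=pdh^2\lambda^2\ge1+\varepsilon$.

Write $f=f_{11}$, and let $L$ be the number of paths in (4). The condition on $d$ ensures that $L\ge d^{\ell-1}/2$. Each path forms a cycle with the target entry, so

$$\mathbb E[B_{11}f]=L\sum_i\lambda_i^{\ell+1}\ge L\lambda^{\ell+1}.\tag{11}$$

For the second moment, a pair of paths $P,P'$ with $t$ common edges contributes $(ph^2)^{-t}\,\mathbb E B^{P\triangle P'}$. The pairs with $P=P'$ contribute $L(ph^2)^{-\ell}$ in total.

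Suppose that $P\ne P'$. Their common vertices and edges form $c\ge2$ subpaths, possibly single vertices, with $t+c$ vertices in total. The remaining edges form $2(c-1)$ segments with disjoint interiors and total length $2(\ell-t)$.

Condition on the factors of the common vertices. Along a segment with $m\ge2$ edges, the mean of the product of the $B_e$ is an inner product of two unit-norm functions through $m-2$ copies of $T$ or $T^*$. Its modulus is at most $\lambda^{m-2}$. This bound is trivially true for $m=1$ as well. Therefore

$$|\mathbb EB^{P\triangle P'}|\le\lambda^{2(\ell-t)-4(c-1)}.$$

Next we count the paths $P'$ for given $P$, $t$ and $c$.

- Each of the $c-2$ common subpaths that avoid the roots is specified by its length, its positions on $P$ and $P'$, and its orientation. This gives at most $2\ell^3$ choices for each.
- The lengths of the two subpaths at the roots can then be chosen in at most $t+1$ ways.
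- The other vertices of $P'$ can be chosen in at most $d^{\ell+1-t-c}$ ways.

Combining these estimates and using $2\ell^3/(d\lambda^4)\le1/2$,

$$\frac{\mathbb Ef^2}{L\,d^{\ell-1}\lambda^{2\ell}}\le d\kappa^{-\ell}+\lambda^{-4}\sum_{c\ge2}\Big(\frac{2\ell^3}{d\lambda^4}\Big)^{c-2}\sum_{t\ge0}(t+1)\kappa^{-t}\le1+\frac{8r^4}{\varepsilon^2}\le\frac{9r^4}{\varepsilon^2}.$$

With (11), this shows that $(\mathbb E[B_{11}f])^2/\mathbb Ef^2\ge\varepsilon^2/(18r^6)$. Multiplying $f$ by $\mathbb E[B_{11}f]/\mathbb Ef^2$ gives squared error at most $1-\varepsilon^2/(18r^6)$. By symmetry, the same multiplier works for every entry. $\square$

### Proof of Theorem 5.3

Let $\xi_{ij}$ be independent uniform signs, and define

$$\mathcal R(\mathcal F)=\mathbb E\sup_{\Theta\in\mathcal F}\sum_{(i,j)\in\Omega}\xi_{ij}\theta_{ij}.$$

Symmetrization, followed by contraction in the second case, gives

$$\mathbb E\sup_{\mathcal F}\langle\boldsymbol Z-p\boldsymbol\mu,\Theta\rangle\le2\mathcal R(\mathcal F),\qquad\mathbb E\sup_{\mathcal F}\sum_{i,j}(\omega_{ij}-p)\mu_{ij}\theta_{ij}\le2\mathcal R(\mathcal F).\tag{12}$$

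The hinge loss is linear on $[-1,1]$, so $\hat\Theta=\hat\Theta_{\mathcal F}$ maximizes $\langle\boldsymbol Z,\Theta\rangle$ over $\mathcal F$. For any fixed $\Theta^*\in\mathcal F$, the first bound in (12) then yields

$$\mathbb E\langle\boldsymbol\mu,\Theta^*-\hat\Theta\rangle\le2\mathcal R(\mathcal F)/p.\tag{13}$$

For $|\theta|\le1$ we have $\mu_{ij}(B_{ij}-\theta)\ge h(B_{ij}-\theta)^2/2$. Hence

$$\mathrm{MSE}(\hat\Theta)\le\frac{4\mathcal R(\mathcal F)}{hn}\qquad\text{whenever }\boldsymbol B\in\mathcal F.\tag{14}$$

Given the data, an unobserved entry is misclassified with probability $(1-\mu_{ij}\hat\theta_{ij})/2$. Write $1-\omega_{ij}=(1-p)-(\omega_{ij}-p)$, and apply (13) and the second bound in (12). This gives

$$\mathrm{MCE}(\hat{\boldsymbol Y})\le\frac12-\frac{\langle\boldsymbol\mu,\Theta^*\rangle}{2d^2}+\frac{\mathcal R(\mathcal F)}{(1-p)n}.\tag{15}$$

*Part (a).* By Warren [1968], $m\ge k$ polynomials of degree two in $k$ variables have at most $(8em/k)^k$ strict sign patterns. Take $k=2dr$ and $m=8k$. Since $(64e)^k<2^{8k}$, the class $\mathcal S(r)$ has VC dimension below $16dr$.

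On $m$ points, a class of VC dimension $V$ has expected Rademacher supremum at most $C'\sqrt{Vm}$ [Vershynin, 2018, Section 8.3]. By Jensen's inequality, $\mathcal R(\mathcal S(r))\le4C'\sqrt{drn}$. Now apply (14).

*Part (b).* Grothendieck's inequality places the unit max-norm ball inside $1.783$ times the convex hull of the rank-one sign matrices. There are at most $4^d$ such matrices. The maximal inequality for a finite class therefore gives

$$\mathcal R(\mathcal C(R))\le1.783\,R\sqrt{2nd\log4}\le3R\sqrt{nd}.\tag{16}$$

Take $\theta^*_{ij}=\langle\bar{\boldsymbol u}_i,\bar{\boldsymbol v}_j\rangle$ from Lemma 1. Then $\Theta^*\in\mathcal C(1)$, and

$$\langle\boldsymbol\mu,\Theta^*\rangle\ge h\sum_{i,j}|\theta^*_{ij}|\ge h\sum_{i,j}(\theta^*_{ij})^2=\frac{hd^2}{r'}\ge\frac{hd^2}r.$$

Insert this and (16) into (15), and use $p\le1/2$.

*Part (c).* Formula (2) writes $B_{ij}$ as an inner product of two vectors of length $\sqrt q$. Thus $\boldsymbol B\in\mathcal C(q)$. Apply (14) and (16) conditionally on $\boldsymbol B$, and use $q\le r$. $\square$
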